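# The Horizon of Fairness over Time under Matroid Constraints with an Application to Funding Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who can fund only a few projects at once can treat stakeholders fairly by rotating the projects. We ask how many periods are needed before further rotation stops helping, when every period must meet an efficiency requirement. We consider a divisible budget, $n$ stakeholders with linear benefits, and fundable sets that are independent in a matroid with rank function $\rho$. The worst-case horizon is at least the maximum of $\lceil(|S|-2)/(\rho(S)-2)\rceil$ over dependent sets $S$ of size at most $n$. It is at most this number rounded up to a prime power, and for nested quotas no rounding is needed. The main tool is a criterion for writing a nonnegative vector as the average of $T$ vectors that have independent supports and agree on $d$ linear functions. It extends both Edmonds' matroid partition theorem and Dobbins' theorem on barycenters of polytope skeleta.

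## 1 Introduction

A public budget is divisible, but it usually cannot be spread over all projects at once. Rules limit how many projects may run in one year, in one region, or under one agency. A single allocation may then leave some stakeholders out, and fairness has to be sought on average over several periods.

Lodi et al. (2021) formalized this as the $T$-period fair allocation problem, in which each period must be efficient and the unfairness of the average benefit is minimized. They showed that, for linear benefits and a convex set of allocations, one period is as good as many. For finite sets the horizon depends on the arithmetic of the data: one of their examples has two allocations and needs 1109 periods. Between these extremes lies their sparse simplicial case, where a divisible budget goes to at most $r$ of $n$ projects. They proved that $\lceil n/r\rceil$ periods give perfect fairness if each stakeholder benefits only from their own project and the efficiency requirement is weak enough.

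This suggests a question. Is there a horizon, depending only on the funding rules and on $n$, after which more time is useless at every level of efficiency? Carathéodory's theorem does not provide one, because it produces unequal weights and periods have equal length.

Three known decompositions bear on the question. Edmonds (1965) characterized the matroids that are unions of $T$ independent sets. The alias method of Walker (1977) writes a probability vector as a uniform mixture of two-point distributions. Dobbins (2015) proved Tokuyama's conjecture that every point of a $Tk$-dimensional polytope is the barycenter of $T$ points in its $k$-faces. Blagojević et al. (2019) shortened that proof, and Dobbins and Frick (2018) allowed faces of unequal dimensions. These barycenter theorems constrain a face only through its dimension, so they do not express local quotas.

Matroid constraints have also been studied in fair division and in topological combinatorics. Bérczi et al. (2026) balance one weight function, up to one item, across a partition into bases. Bárány et al. (2017) proved a Tverberg theorem for matroids by equivariant methods. Wdowinski (2025) extended the topological Hall theorem of Aharoni and Haxell (2000) and Meshulam (2003) to higher connectivity, and we use a version of that result.

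**Our Contributions.** Our main theorem concerns a matroid with rank function $\rho$, a nonnegative vector $p$, and $d$ linear functions. We want to write $p$ as the average of $T$ nonnegative vectors that have independent supports and agree with $p$ on all $d$ functions. When $T$ is a prime power, we show that this is always possible if and only if
$$|S|-d\le T(\rho(S)-d)\quad\text{for every dependent set }S.$$
The same criterion holds for all $T$ if $d\le1$, or if the matroid is laminar or paving. The case $d=0$ is Edmonds' theorem, and the case of uniform matroids is a form of Dobbins' theorem.

Taking $d=2$, for the budget and the efficiency, we determine the worst-case horizon for nested quotas exactly, and for all simple matroids up to rounding to a prime power. The results hold for every linear benefit function and every measure of unfairness. In the sparse simplicial case the horizon is $\lceil(n-2)/(r-2)\rceil$.

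Section 2 fixes the model. Section 3 proves the lower bound and derives the sparse simplicial case from Dobbins' theorem. Section 4 treats general matroids, Section 5 applies the result to quotas, and Section 6 states what remains open.

## 2 Preliminaries

Let $E$ be a finite set of projects and $M$ a matroid on $E$ with rank function $\rho$. We follow Oxley (2011) for matroid terminology. A matroid is *simple* if every set of at most two elements is independent. We write $[T]=\{1,\dots,T\}$ and count $1$ as a prime power.

**Definition 1 (Matroidal allocation set).** For a simple matroid $M$ and a budget $a>0$, let
$$\mathcal X^\circ=\Big\{x\in\mathbb R^E_{\ge0}:\sum_e x_e\le a\Big\},\qquad \mathcal X=\{x\in\mathcal X^\circ:\operatorname{supp}x\text{ is independent in }M\}.$$

**Definition 2 ($T$-period fair allocation; Lodi et al., 2021).** An allocation $x$ gives the $n\ge2$ stakeholders the benefits $\Gamma x$, where $\Gamma\in\mathbb R^{n\times E}$. The total benefit is $c^{\mathsf T}x$, with $c=\Gamma^{\mathsf T}\mathbf 1$. Let $\overline f$ and $\underline f$ be its maximum and minimum on $\mathcal X$. The *inefficiency* of $x$ is $\eta(x)=(\overline f-c^{\mathsf T}x)/(\overline f-\underline f)$, or $0$ if $\overline f=\underline f$. Given $\bar\eta\in[0,1]$, call $x$ *efficient* if $\eta(x)\le\bar\eta$, and put
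$$\mathcal Y_T=\Big\{\frac1T\sum_{t=1}^T\Gamma x(t):\ x(1),\dots,x(T)\in\mathcal X\text{ are efficient}\Big\}.$$
The $T$-PFA problem minimizes an unfairness function $\phi$ over $\mathcal Y_T$. *Perfect fairness* is attainable in $T$ periods if $\mathcal Y_T$ contains a vector with equal coordinates.

The vertices of $\mathcal X^\circ$ lie in $\mathcal X$, so the same formula defines $\eta$ on $\mathcal X^\circ$. The convex set
$$\mathcal Y^\circ=\{\Gamma x:x\in\mathcal X^\circ\text{ is efficient}\}$$
contains every $\mathcal Y_T$.

**Definition 3 (Saturation horizon).** The saturation horizon $T^\star=T^\star(M,n)$ is the least $T$ such that $\mathcal Y_T=\mathcal Y^\circ$ for all $a$, $\Gamma$ and $\bar\eta$. It is infinite if there is no such $T$.

At this horizon the funding rules cost nothing, and no other horizon does better for any $\phi$. We compare $T^\star$ with
$$\bar T=\max\left\{\left\lceil\frac{|S|-2}{\rho(S)-2}\right\rceil:\ S\text{ dependent},\ |S|\le n\right\}.$$
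Here $\bar T=1$ if there is no such $S$, and $\bar T=\infty$ if some such $S$ has rank $2$.

A *complex* on $E$ is a nonempty family of subsets of $E$ that is closed under taking subsets. We identify a matroid with its complex of independent sets.

**Definition 4 (Split).** Let $\mathcal I$ be a complex, $A\in\mathbb R^{d\times E}$ and $p\in\mathbb R^E_{\ge0}$. A *$T$-split* of $(A,p)$ consists of $x(1),\dots,x(T)\in\mathbb R^E_{\ge0}$ such that
$$\frac1T\sum_t x(t)=p,\qquad Ax(t)=Ap\ \text{ and }\ \operatorname{supp}x(t)\in\mathcal I\ \text{ for all }t.$$
The complex is *$(T,d)$-splittable* if every such pair $(A,p)$ has a $T$-split.

**Example 5.** Let $a=12$ and $\Gamma=\operatorname{diag}(6,3,2,1)$, and allow three of the four projects per period. The vector $p=(1,2,3,6)$ gives everyone a benefit of $6$, but it funds all four projects. It is the average of $(2,0,2,8)$ and $(0,4,4,4)$, each of which spends $12$ and has total benefit $24$. Two periods therefore give perfect fairness with $\bar\eta=2/3$. The sparse simplicial theorem of Lodi et al. requires $\bar\eta\ge5/6$ here.

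**Lemma 6.** *Fix $a$, $\Gamma$ and $\bar\eta$, and let $A$ have rows $\mathbf 1^{\mathsf T}$ and $c^{\mathsf T}$.*

1. *If $(A,p)$ has a $T$-split in $M$ for every $p\ge0$ with at most $n$ nonzero entries, then $\mathcal Y_T=\mathcal Y^\circ$.*
2. *If $\mathcal Y_T=\mathcal Y^\circ$, then $\mathcal Y_{T+1}=\mathcal Y^\circ$.*

*Proof.* **Part 1.** Given $y\in\mathcal Y^\circ$, take a basic optimal solution $p$ of $\min\{\mathbf 1^{\mathsf T}p:\Gamma p=y,\ p\ge0\}$. It has at most $n$ nonzero entries and spends at most $a$. It is efficient because $c^{\mathsf T}p=\mathbf 1^{\mathsf T}y$. The members of a $T$-split have the same spending and total benefit as $p$. They are thus efficient points of $\mathcal X$, and $y\in\mathcal Y_T$.

**Part 2.** Write $y\in\mathcal Y^\circ$ as the average of $y_1,\dots,y_T\in\mathcal Y_1$. By convexity, $y'=(y+y_2+\dots+y_T)/T$ lies in $\mathcal Y^\circ=\mathcal Y_T$. Hence $y=(y_1+Ty')/(T+1)\in\mathcal Y_{T+1}$. ∎

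## 3 Simple Cases

### 3.1 Horizons Below $\bar T$

Short horizons can fail even for the single goal of perfect fairness. In the instance below, one expensive project must run in every period, and the remaining projects must link all the periods together.

**Theorem 7.** *Let $1\le T<\bar T$. There is an instance with a nonnegative integer matrix $\Gamma$ in which perfect fairness is attainable in some number of periods, but not in $T$ or fewer. In particular, $T^\star\ge\bar T$.*

*Proof.* Choose a dependent set $S=\{1,\dots,s\}$ with $3\le s\le n$ and $s-2>T(\rho(S)-2)$. Let $w_1=1$. Choose rationals $w_2,\dots,w_s\in(0,1/(sT))$, and put
$$u_i=1-w_i,\qquad W=\sum_{i=1}^sw_i,\qquad U=\sum_{i=2}^su_i=s-W.$$
We require that, for each nonempty proper subset $I$ of $\{2,\dots,s\}$, the ratio $\sum_{i\in I}u_i/U$ is not a fraction with denominator at most $T$. This excludes only finitely many hyperplanes, so such a choice exists.

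Let $a=1$. Stakeholder $i\le s$ receives $x_i/w_i$, and any other stakeholder receives the mean of these $s$ benefits. Scaling $\Gamma$ to make it integral changes neither $\eta$ nor perfect fairness. With $\bar\eta=1-s\min_iw_i/W$, an allocation is efficient exactly when $\sum_{i\in S}x_i/w_i\ge s/W$.

The perfectly fair point $w/W$ lies in the rational polytope
$$\Big\{x\in\mathbb R^S_{\ge0}:\sum_ix_i=1,\ \sum_ix_i/w_i=s/W\Big\}.$$
The vertices of this polytope have at most two nonzero entries, so they are efficient points of $\mathcal X$. Since $w/W$ is a rational convex combination of them, some horizon gives perfect fairness.

Now suppose that $K\le T$ efficient periods give everyone the average benefit $v$. Efficiency gives $sv\ge s/W$, and the budget gives $vW\le1$. Thus $v=1/W$, and both constraints are tight on $S$ in every period. The numbers $z_{it}=Wx_i(t)/(Kw_i)$ therefore satisfy
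$$\sum_tz_{it}=1,\qquad\sum_iz_{it}=\frac sK,\qquad\sum_iw_iz_{it}=\frac WK.$$
Since $\sum_{i\ge2}w_iz_{it}<1/T\le W/K$, we have $z_{1t}>0$ for all $t$. Subtracting the third equation from the second gives $\sum_{i\ge2}u_iz_{it}=U/K$.

Join project $i\ge2$ to period $t$ when $z_{it}>0$. This bipartite graph has no isolated vertex. A component with project set $I$ and $k$ periods satisfies $\sum_{i\in I}u_i=kU/K$, so $I=\{2,\dots,s\}$. The graph is thus connected and has at least $s+K-2$ edges. Together with project $1$, at least $s+2K-2$ of the $z_{it}$ are positive.

Each period funds at most $\rho(S)$ projects of $S$. Hence $s-2\le K(\rho(S)-2)\le T(\rho(S)-2)$, a contradiction. ∎

### 3.2 Sparse Simplicial $\mathcal X$

For a single cardinality constraint, the matching upper bound follows from Dobbins' theorem. We use the form in Blagojević et al. (2019, Theorem 2.1): *if $P$ is a polytope, $k\ge1$ and $Tk\ge\dim P$, then each point of $P$ is the average of $T$ points lying in faces of dimension at most $k$.*

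**Theorem 8.** *Suppose that $|E|\ge n>r\ge3$ and that the fundable sets are those with at most $r$ projects. Then $T^\star=\lceil(n-2)/(r-2)\rceil$.*

*Proof.* The stated number is $\bar T$, so Theorem 7 gives the lower bound.

Let $p\ne0$ be nonnegative with support $S$ of size at most $n$, and let $A$ be as in Lemma 6. The columns of $A$ in $S$ have rank $\delta\in\{1,2\}$. The polytope $\{x\in\mathbb R^S_{\ge0}:Ax=Ap\}$ has dimension at most $n-\delta\le\bar T(r-\delta)$. A point in a face of dimension at most $r-\delta$ has at most $r$ nonzero entries. Dobbins' theorem thus gives a $\bar T$-split, and Lemma 6 applies. ∎

**Remark 9.** When $|E|=n$, the hard instances have $\Gamma=\operatorname{diag}(\tau_1,\dots,\tau_n)$ with positive integers $\tau_i$, as in Lodi et al. For such benefits, Theorem 8 gives perfect fairness whenever
$$\bar\eta\ge1-\frac{n}{(\max_i\tau_i)\sum_i1/\tau_i}.$$
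Below this value, $\mathcal Y^\circ$ contains no perfectly fair vector, so no horizon suffices. For $r=2<n$, Theorem 7 gives $T^\star=\infty$.

## 4 General Matroidal $\mathcal X$

In Sections 4.1 and 4.2, $M$ need not be simple and $d\ge0$ is any integer. We study the counting condition
$$|S|-d\le T(\rho(S)-d)\quad\text{for every dependent }S\subseteq E,$$
which we call $C(T,d)$.

### 4.1 Prime Powers

We work with arbitrary complexes, as this is needed for composite $T$. A *circuit* of a complex $\mathcal I$ is a minimal subset of $E$ outside $\mathcal I$. We write $\mathcal I[S]$ for the restriction of $\mathcal I$ to $S$.

**Definition 10 (Generating set).** A set $J\subseteq S$ *generates* $S$ if $S\setminus J$ can be listed as $e_1,\dots,e_\ell$ so that each $e_j$ belongs to a circuit $C_j\subseteq J\cup\{e_1,\dots,e_j\}$.

Fix a field. We grade the simplicial chain complex of $\mathcal I$, including the empty set, by cardinality, and denote its homology by $H_k(\mathcal I)$. This is the reduced homology in dimension $k-1$. The next lemma uses the standard deletion and link recursion.

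**Lemma 11.** *If $H_k(\mathcal I[S])\ne0$, then some set of $k$ elements generates $S$. If also $S\ne\emptyset$, then $k<|S|$.*

*Proof.* We use induction on $|S|$, for all complexes at once, and may assume $S=E$. If $S=\emptyset$, then $k=0$. Otherwise pick $e\in S$. A cone has no homology, so $e$ lies in a circuit. In particular $S\notin\mathcal I$, which gives $k<|S|$.

If $H_k(\mathcal I[S-e])\ne0$, then $k$ elements generate $S-e$, and $e$ can be listed last.

Otherwise $\{e\}\in\mathcal I$. Let $\mathcal L=\{I\subseteq S-e:I+e\in\mathcal I\}$. The exact sequence
$$H_k(\mathcal I[S-e])\to H_k(\mathcal I)\to H_{k-1}(\mathcal L)$$
shows that $H_{k-1}(\mathcal L)\ne0$. So some $J$ of size $k-1$ generates $S-e$ in $\mathcal L$. If $C$ is a circuit of $\mathcal L$, then $C+e\notin\mathcal I$, while deleting any element of $C$ from $C+e$ gives a member of $\mathcal I$. Hence $C$ or $C+e$ is a circuit of $\mathcal I$. It follows that $J+e$ generates $S$ in $\mathcal I$. ∎

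The ways to distribute the funding of each project over the periods form a product of simplices,
$$Q=\Big\{z\in\mathbb R_{\ge0}^{E\times[T]}:\sum_tz_{et}=1\text{ for all }e\Big\}.$$
Let $Z\subseteq Q$ consist of the points with $\{e:z_{et}>0\}\in\mathcal I$ for every $t$. It is a union of faces of $Q$.

Over the rationals, the following lemma is Theorem 2.3 of Wdowinski (2025) applied to the $T$-fold join of $\mathcal I$. We need finite fields and include a proof.

**Lemma 12.** *Let $\kappa\ge0$ be an integer. Suppose that $Tk\ge|S|+\kappa$ whenever $S\ne\emptyset$ and $H_k(\mathcal I[S])\ne0$. Then $Z$ is nonempty, and its reduced homology vanishes in all dimensions below $\kappa$.*

*Proof.* Call $\sigma\subseteq E\times[T]$ *bad* if $\{e:(e,t)\in\sigma\}\notin\mathcal I$ for some $t$. For $R\subseteq S\subseteq E$, let $D(R,S)$ be the chain complex spanned by the bad sets whose projection to $E$ contains $R$ and is contained in $S$. It is graded by cardinality. Its boundary is the simplicial one, with terms outside this basis omitted.

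We claim that $D(R,S)$ has no homology in degrees $j\le|S|+\kappa$, and argue by induction on $|R|$.

First let $R=\emptyset$. The complex $D(\emptyset,\emptyset)$ is zero. For $S\ne\emptyset$, the chain complex of the full simplex on $S\times[T]$ is acyclic. Its quotient by the $T$-th tensor power of the chain complex of $\mathcal I[S]$ is $D(\emptyset,S)$. The Künneth formula gives
$$H_j(D(\emptyset,S))\cong\bigoplus_{k_1+\dots+k_T=j-1}H_{k_1}(\mathcal I[S])\otimes\dots\otimes H_{k_T}(\mathcal I[S]).$$
By hypothesis, a nonzero summand requires $j-1\ge|S|+\kappa$.

For the induction step, take $e\in S\setminus R$. The sequence
$$0\to D(R,S-e)\to D(R,S)\to D(R+e,S)\to0$$
is exact, and hence so is
$$H_j(D(R,S))\to H_j(D(R+e,S))\to H_{j-1}(D(R,S-e)).$$
Both outer terms vanish for $j\le|S|+\kappa$. This proves the claim.

The sets $\sigma$ that project onto $E$ are the supports of the nonempty faces of $Q$, and the face with support $\sigma$ has dimension $|\sigma|-|E|$. So $D(E,E)$ is the cellular chain complex of the pair $(Q,Z)$, up to orientations and a shift by $|E|$. Thus $H_i(Q,Z)=0$ for $i\le\kappa$. The lemma follows because $Q$ is contractible. ∎

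We also need the Borsuk–Ulam theorem of Özaydin (1987) and Volovikov (1996). *Let $\pi$ be a prime, and let $G=(\mathbb Z/\pi)^\alpha$ act on a nonempty finite polyhedral complex $Z$ whose reduced homology over $\mathbb F_\pi$ vanishes in dimensions below $\kappa$. Let $V$ be a $\kappa$-dimensional real representation in which only $0$ is fixed by all of $G$. Then every continuous equivariant map $Z\to V$ has a zero.*

**Theorem 13.** *Let $T$ be a prime power. Suppose that $|S|-d\le T(|J|-d)$ whenever $J$ generates $S\ne J$ in the complex $\mathcal I$. Then $\mathcal I$ is $(T,d)$-splittable.*

*Proof.* Write $T=\pi^\alpha$ and $\kappa=(T-1)d$. By Lemma 11, the hypothesis of Lemma 12 holds over $\mathbb F_\pi$.

Identify the periods with $G=(\mathbb Z/\pi)^\alpha$. This group acts, by permuting periods, on $Z$ and on
$$V=\Big\{(v_t)_{t\in G}\in(\mathbb R^d)^T:\sum_tv_t=0\Big\}.$$
The space $V$ has dimension $\kappa$ and no nonzero fixed vector.

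Given $(A,p)$ and $z\in Z$, set $x_e(t)=Tp_ez_{et}$. These vectors have average $p$ and supports in $\mathcal I$. The map $z\mapsto(Ax(t)-Ap)_t$ from $Z$ to $V$ is continuous and equivariant. It therefore has a zero, which is a $T$-split. ∎

### 4.2 Composite Numbers of Periods

For composite $T$ we split in stages, as do Alon (1987) and Dobbins (2015). The new difficulty is that the first stage must leave supports in which every dependent subset satisfies the counting condition for the second stage. We control this through the local connectivity
$$\lambda(X,X')=\rho(X)+\rho(X')-\rho(X\cup X').$$
By submodularity, $\lambda$ is nondecreasing in each argument and $\lambda(X,X')\ge\rho(X\cap X')$.

**Definition 14 (Cohesive matroid).** A matroid is *$d$-cohesive* if $\lambda(C,C')\ge d$ for any two circuits $C,C'$ that intersect.

**Lemma 15.** *A matroid $M$ satisfying $C(T,d)$ is $d$-cohesive in each of the following cases.*

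1. *$d\le1$.*
2. *$M$ is laminar: independence is defined by quotas $|I\cap F|\le r_F$ on a family of sets $F$, any two of which are disjoint or nested.*
3. *$M$ is paving: every circuit has rank at least $\rho(E)-1$.*
4. *$d\ge1$ and $M$ is the $(d-1)$-fold elongation of a loopless matroid $N$: a set is independent in $M$ if deleting at most $d-1$ elements makes it independent in $N$.*

*Proof.* Applied to a circuit $C$, the counting condition reads $(T-1)(\rho(C)-d)\ge1$. So all circuits have rank at least $d+1$, and there are no loops. Let $C$ and $C'$ be intersecting circuits.

**Part 1.** We have $\lambda(C,C')\ge\rho(C\cap C')\ge1$.

**Part 2.** Each circuit consists of $r_F+1$ elements of some quota set $F$, and it spans $F$. The quota sets of $C$ and $C'$ intersect, so they are nested. We may thus assume that $C'$ spans $C$. Then $\lambda(C,C')=\rho(C)>d$.

**Part 3.** We have $\lambda(C,C')\ge\rho(C)+\rho(C')-\rho(E)\ge\rho(C)-1\ge d$.

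**Part 4.** On dependent sets of $M$ we have $\rho=\rho_N+d-1$. Hence $\lambda(C,C')\ge\rho_N(C\cap C')+d-1\ge d$. ∎

**Theorem 16.** *Every $(T,d)$-splittable matroid satisfies $C(T,d)$. Conversely, a matroid satisfying $C(T,d)$ is $(T,d)$-splittable if $T$ is a prime power or if the matroid is $d$-cohesive.*

*Proof.* **Necessity.** Let a dependent set $S$ violate $C(T,d)$. If $p$ is supported in $S$, so is every member of a split.

If $|S|\le d$, choose $A$ with linearly independent columns on $S$, and let $p=\mathbf 1_S$. Every member of a split would equal $p$, whose support is dependent.

If $|S|>d$, choose $A$ so that any $d$ columns are linearly independent. The polyhedron $P=\{x\in\mathbb R^S_{\ge0}:Ax=A\mathbf 1_S\}$ has dimension $|S|-d$. Its points with independent support form finitely many convex sets of dimension at most $\max(\rho(S)-d,0)$. The averages of $T$ such points lie in finitely many convex sets of dimension less than $|S|-d$. These cannot cover $P$, so some $p\in P$ has no split.

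**Prime powers.** If $J$ generates $S\ne J$ in $M$, then $S$ is dependent and $\rho(S)\le|J|$. Thus $C(T,d)$ implies the hypothesis of Theorem 13.

**Cohesive matroids.** We use induction on $T$. Write $T=\pi q$ with $\pi$ prime and $q\ge2$. Following the usual construction of matroids from counting conditions, define
$$\operatorname{ex}(S)=|S|-d-q(\rho(S)-d),\qquad \mathcal F=\{I:\operatorname{ex}(S)\le0\text{ for all dependent }S\subseteq I\}.$$
Throughout, rank and dependence refer to $M$.

For $I\in\mathcal F$, the restriction of $M$ to $I$ is $d$-cohesive and satisfies $C(q,d)$. It is $(q,d)$-splittable by induction. It therefore suffices to prove that $\mathcal F$ is $(\pi,d)$-splittable, since each of the $\pi$ resulting vectors can then be split into $q$. We need two facts.

*(a) Every circuit $C$ of $\mathcal F$ has $\operatorname{ex}(C)\ge1$ and is a union of circuits of $M$.*

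By minimality, $C$ is dependent and $\operatorname{ex}(C)\ge1$. Suppose that $e\in C$ lies in no circuit of $M$ within $C$. Then $C-e$ is dependent and $\operatorname{ex}(C-e)=\operatorname{ex}(C)+q-1>0$, contradicting minimality.

*(b) If $X$ and $X'$ are unions of circuits of $M$, and $B=X\cap X'$ is a nonempty member of $\mathcal F$, then $\operatorname{ex}(X\cup X')\ge\operatorname{ex}(X)+\operatorname{ex}(X')$.*

Put $\lambda=\lambda(X,X')$. An element of $B$ lies in a circuit within $X$ and in a circuit within $X'$, so cohesion gives $\lambda\ge d$. Also $\lambda\ge\rho(B)$. Expanding the definition,
$$\operatorname{ex}(X\cup X')-\operatorname{ex}(X)-\operatorname{ex}(X')=q(\lambda-d)-(|B|-d).$$
If $B$ is independent, then $|B|-d\le\lambda-d\le q(\lambda-d)$. If $B$ is dependent, then $|B|-d\le q(\rho(B)-d)\le q(\lambda-d)$. This proves (b).

We now verify the hypothesis of Theorem 13 for $\mathcal F$ and $\pi$. Let $J$ generate $S\ne J$ in $\mathcal F$, with elements $e_1,\dots,e_\ell$ and circuits $C_1,\dots,C_\ell$. The *blocks* at stage $j$ are the vertex sets of the connected components of the hypergraph with edges $C_1,\dots,C_j$ on $C_1\cup\dots\cup C_j$. They are disjoint, and by (a) each is a union of circuits of $M$.

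We claim that the sum of $\operatorname{ex}$ over the blocks at stage $j$ is at least $j$. No earlier block contains $e_j$. So the intersection of $C_j$ with an earlier block is a proper subset of $C_j$, and belongs to $\mathcal F$. Starting from $C_j$, merge in the blocks that meet it, one at a time. The blocks are disjoint, so each meets the current union only within $C_j$, and (b) applies to every merge. By (a), the sum increases by at least one. This proves the claim.

The final blocks $B_1,\dots,B_m$, with $m\ge1$, are disjoint dependent subsets of $S$. Condition $C(T,d)$ gives $\operatorname{ex}(B_i)\le(1-1/\pi)(|B_i|-d)$. Therefore
$$|S|-|J|=\ell\le\sum_{i=1}^m\operatorname{ex}(B_i)\le\Big(1-\frac1\pi\Big)(|S|-d).$$
This rearranges to $|S|-d\le\pi(|J|-d)$. By Theorem 13, $\mathcal F$ is $(\pi,d)$-splittable. ∎

**Remark 17.** For $d=0$ and $p=\mathbf 1$, Theorem 16 says that $E$ is a union of $T$ independent sets whenever $|S|\le T\rho(S)$ for all $S$. This is Edmonds' theorem. For $d=1$, it extends the alias decomposition to all matroids and all $T$. For the uniform matroid of rank $d+k$, it gives Dobbins' theorem for a simple polytope written in standard form with $d$ independent equations and one variable per facet.

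### 4.3 The Saturation Horizon

**Theorem 18.** *Let $M$ be a simple matroid. If $\bar T=\infty$, then $T^\star=\infty$. Otherwise the following hold.*

1. *$\bar T\le T^\star\le\hat T$, where $\hat T$ is the least prime power with $\hat T\ge\bar T$.*
2. *If $M$ is laminar or paving, then $T^\star=\bar T$.*
3. *For every $M$, all of $\mathcal Y^\circ$ is attainable in $\bar T$ periods if each period may fund one project in addition to an independent set.*

*Moreover, $\mathcal Y_T=\mathcal Y^\circ$ for every $T\ge T^\star$.*

*Proof.* The lower bounds are Theorem 7. For $T\ge\bar T$, every restriction of $M$ to at most $n$ elements satisfies $C(T,2)$. By Lemma 6, we have $T^\star\le T$ as soon as these restrictions are $(T,2)$-splittable.

**Part 1.** Apply Theorem 16 with $T=\hat T$.

**Part 2.** Both classes are closed under restriction. Apply Lemma 15 and Theorem 16 with $T=\bar T$.

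**Part 3.** Replace $M$ by its one-fold elongation. This leaves $\mathcal Y^\circ$ unchanged, lowers no rank, and creates no dependent set. So the restrictions to at most $n$ elements still satisfy $C(\bar T,2)$. They are $2$-cohesive by Part 4 of Lemma 15, and Theorem 16 applies.

The last assertion is Part 2 of Lemma 6. ∎

**Remark 19.** By the prime number theorem, $\hat T/\bar T\to1$ as $\bar T\to\infty$. For $T\ge T^\star$, the optimal value of the $T$-PFA problem is obtained by minimizing $\phi$ over $\mathcal Y^\circ$. When $\phi$ is the largest benefit minus the smallest, this is a linear program whose size does not depend on $T$.

If efficiency is required only on average, the row $c^{\mathsf T}$ of $A$ can be dropped. Theorem 16 with $d=1$ then shows that $\max_S\lceil(|S|-1)/(\rho(S)-1)\rceil$ periods suffice for every simple matroid. The maximum is over the same sets as in $\bar T$.

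## 5 Funding Quotas

Suppose that the projects are grouped in a hierarchy, such as districts within regions within a country. Each group $F$ may run at most $r_F$ projects per period. The saturation horizon can then be read off the groups one at a time.

**Theorem 20.** *If all quotas satisfy $r_F\ge3$, then*
$$T^\star=\max\left\{1,\ \max_F\left\lceil\frac{\min(|F|,n)-2}{r_F-2}\right\rceil\right\}.$$

*Proof.* The fundable sets form a simple laminar matroid, so $T^\star=\bar T$ by Theorem 18. Let $T$ denote the right-hand side.

If $\min(|F|,n)>r_F$, a subset of $F$ of size $\min(|F|,n)$ is dependent and has rank between $3$ and $r_F$. All other groups contribute at most $1$ to the maximum. Hence $\bar T\ge T$.

Conversely, let $S$ be dependent with $|S|\le n$, and let $I$ be a maximal independent subset of $S$. Let $F_1,\dots,F_m$ be the maximal groups whose quotas $I$ fills. They are disjoint and cover $S\setminus I$, so $m\ge1$. The definition of $T$ gives $Tr_{F_j}-|S\cap F_j|\ge2(T-1)$ for each $j$. Thus
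$$T\rho(S)-|S|=\sum_{j=1}^m\big(Tr_{F_j}-|S\cap F_j|\big)+(T-1)\Big|S\setminus\bigcup_jF_j\Big|\ge2(T-1).$$
This is $|S|-2\le T(\rho(S)-2)$, so $\bar T\le T$. ∎

**Example 21.** Take 20 projects and 20 stakeholders, with at most 8 projects funded each year. Then $T^\star=3$. Now suppose that 10 of the projects are in one city, which can host only 3 at a time. Every project can still be funded within 4 years, but $T^\star=8$. For some benefits and some efficiency requirement, perfect fairness is attainable in 8 years and in no shorter plan. For no benefits or efficiency requirement does a ninth year help.

## 6 Conclusion

For a divisible budget under matroid constraints, a count of elements against rank determines how long a planning horizon has to be. The count is exact for laminar and paving matroids, and for all simple matroids when $\bar T$ is a prime power.

Two questions remain open. We have not shown that $T^\star=\bar T$ for every simple matroid. The first undecided case is $\bar T=6$, where $T^\star$ is 6 or 7. Also, the existence proofs are topological. They identify the optimal value, but they do not give an efficient algorithm for finding the schedule.
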